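\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mar}{mar}

\title{Optimal Dimensionality Reduction for the NTK Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network in the neural tangent kernel (NTK) regime can be made cheaper by writing its first layer as a product $\*A\*B\*C$ and training only the $k\times\ell$ matrix $\*B$. Ailon and Shit proposed this with $\ell=O(\log n)$ for $n$ input points. We determine how small $k$ and $\ell$ can be if the tangent kernel must keep the margin $\gamma$ of the original NTK. For $n^{-0.49}\le\gamma\le1/240$, order $\gamma^{-2}\log n$ is necessary and sufficient for each, so the optimal number of trainable parameters in this architecture is $\Theta(\gamma^{-4}\log^2n)$. Below the threshold, the margin can fall almost to $n^{-1/2}$, the level of random labels. Nonlinear, data dependent embeddings need the same input dimension. The matching upper bound is a Johnson--Lindenstrauss lemma that passes through the nonlinearity: one Gaussian projection of the inputs to $O(\varepsilon^{-2}\log n)$ dimensions preserves the NTK margins of all $2^n$ labelings to within $\varepsilon$. Comparing the kernels entry by entry would require $\varepsilon^{-4}\log n$ dimensions.
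\end{abstract}

\section{Introduction}
Overparameterized networks can fit almost any labels, and they are useful because they fit some labels much more easily than others. The neural tangent kernel of Jacot et al.\ \cite{jacot} accounts for both facts in wide networks. Its smallest eigenvalue controls the fitting of arbitrary labels \cite{du}. Label dependent quantities, such as the kernel norm of the labels \cite{arora} or their margin \cite{ji}, control what is learned.

Wide layers are expensive, and Ailon and Shit \cite{ailon} suggested factorizing them. They replace the first layer of a two layer ReLU network by $\*A\*B\*C$. The frozen Johnson--Lindenstrauss (JL) matrix $\*C$ maps the $n$ inputs to dimension $\ell=O(\log n)$, the $k\times\ell$ matrix $\*B$ is trained, and the frozen matrix $\*A$ feeds the $m$ neurons. Their aim is to keep the structure of the NTK at a lower cost. Their theorems, however, bound the training loss in terms of the smallest eigenvalue of the \emph{new} kernel. They leave open whether labels that were easy before the factorization are still easy after it.

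In this work we find the exact order of $k$ and $\ell$ at which easy labels stay easy, with ease measured by the margin $\gamma$. For the input dimension, a Gaussian $\*C$ with $\ell=O(\gamma^{-2}\log n)$ keeps at least half the margin of every labeling of margin $\gamma$ or more, simultaneously (Theorem~\ref{thm:jl}). We then construct a data set on which every embedding that does not see the labels needs $\ell=\Omega(\gamma^{-2}\log n)$ (Theorem~\ref{thm:lower}). The embedding may be nonlinear, may depend on the points, and may distort their distances.

For the effective width, $k=O(\gamma^{-2}\log n)$ suffices as well (Theorem~\ref{thm:abc}). If either $k$ or $\ell$ is below a small multiple of $\gamma^{-2}\log n$, a second example drives the margin down to $n^{-0.499}$, for every width $m$ (Theorem~\ref{thm:rank}). This example also shows the price of the choice $\ell=O(\log n)$. There is a distribution with NTK margin $\Omega(1/\sqrt{\log n})$ on which every bias free ReLU network with a first layer of rank $O(\log n)$ has constant test error, even if all the factors are trained.

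\section{Related Work}
Ji and Telgarsky \cite{ji} showed that polylogarithmic width suffices for training and generalization under an NTK margin condition. Munteanu et al.\ \cite{munteanu} reduced the width to $O(\gamma^{-2}\log n)$ with a coupled initialization, and gave lower bounds on the width. These works bound the separator pointwise, which is a stronger assumption than the Hilbert norm bound in our upper bounds. Both of our hard examples satisfy the stronger assumption. The dependence of the smallest NTK eigenvalue on the input dimension is studied in \cite{karhadkar}.

For linear classifiers, Arriaga and Vempala \cite{arriaga} proved that a random projection to $O(\gamma^{-2}\log n)$ dimensions preserves the margin. A version for all labelings at once follows from the matrix deviation inequality \cite{liaw}. Balcan, Blum and Vempala \cite{balcan} treat kernels by projecting in the feature space. Random features and kernel sketches \cite{rahimi,chen,kpotufe,zandieh,mahowald} likewise produce vectors whose \emph{linear} inner products approximate the kernel. In the architecture of \cite{ailon} the projection comes first and the nonlinear kernel is applied afterwards. For that order of operations, the only earlier route to a dimension free margin guarantee that we know is to compare the kernels entry by entry, which needs $\gamma^{-4}\log n$ dimensions.

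The JL lemma \cite{jl} is optimal among maps that preserve distances or inner products \cite{larsen,alon}. These results do not apply to maps that only have to keep labelings separable by nonlinear functions. Our first lower bound adapts the encoding method of Larsen and Nelson \cite{larsen}, and uses the sign sketches of Charikar \cite{charikar}. Counting arguments against large margin embeddings go back to \cite{bendavid}. Our second lower bound rests on the difficulty of estimating a norm from a linear sketch, as in \cite{kane,jayram}. The upper bound uses Maurey's sampling method \cite{pisier} and a Gaussian form of the level-two inequality \cite{odonnell}. It also splits functions by magnitude, an idea from work on the restricted isometry property \cite{bourgain,haviv}.

\section{Preliminary}
Matrices are bold capital letters, and $\*M_r$ is row $r$ of $\*M$. We write $|x|$ for the Euclidean norm, $\|\*M\|$ and $\|\*M\|_F$ for the spectral and Frobenius norms, and $\langle\*M,\*M'\rangle=\tr(\*M^T\*M')$. For positive semidefinite $\*G$ let $\|\alpha\|_{\*G}=(\alpha^T\*G\alpha)^{1/2}$. For a function of a standard Gaussian vector, $\|\cdot\|_{L^p}$ is the norm under the Gaussian measure. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. The constants $c_1,c_2,\dots$ and $n_0$ are positive and absolute.

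The inputs $x_1,\dots,x_n\in\R^d$ are unit vectors. With $\sigma(z)=\max\{0,z\}$, the network of \cite{ailon} is
\begin{equation}\label{eq:net}
u(x;\*B)=\frac1{\sqrt m}\sum_{r\le m}v_r\,\sigma(\*A_r\*B\*Cx),
\qquad \*A\in\R^{m\times k},\ \*B\in\R^{k\times\ell},\ \*C\in\R^{\ell\times d}.
\end{equation}
At initialization all entries are independent. Those of $\*A$, $\*B$ and $\*C$ are centered Gaussians of variance $1/k$, $1$ and $1/\ell$, and the $v_r$ are uniform signs.

We use two standard inequalities, each valid with probability at least $1-2e^{-t}$ for any $t>0$.
\begin{itemize}
\item \emph{Bernstein} \cite{blm}. If $Y_1,\dots,Y_m$ are i.i.d.\ and $\E|Y_1|^q\le q!\,\nu^2b^{q-2}$ for all integers $q\ge2$, then their average is within $O(\nu\sqrt{t/m}+bt/m)$ of its mean.
\item \emph{Hanson--Wright} \cite{rv}. If $g$ has independent standard Gaussian or uniform sign entries, then $|g^T\*Mg-\tr\*M|\lesssim\|\*M\|_F\sqrt t+\|\*M\|t$ for a fixed square matrix $\*M$.
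\end{itemize}
Throughout, $\*D=\*C^T\*C-\*I$. Apply Hanson--Wright to the block diagonal matrix with $\ell$ blocks $\*M/\ell$. For fixed $\*M$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:hw}
|\langle\*D,\*M\rangle|\lesssim\|\*M\|_F\left(\sqrt{t/\ell}+t/\ell\right).
\end{equation}

\subsection{Neural Tangent Kernel}
In any dimension, the NTK feature of $x$ is the function $\Phi(x)\colon w\mapsto\one\{w\cdot x\ge0\}\,x$. It belongs to the Hilbert space of square integrable vector valued functions of $w\sim\mathcal N(0,\*I)$. If $\theta$ is the angle between $x$ and $x'$, then
\begin{equation}\label{eq:ntk}
\langle\Phi(x),\Phi(x')\rangle=(x\cdot x')\,\frac{\pi-\theta}{2\pi}.
\end{equation}
The \emph{NTK matrix} of a list of points is the Gram matrix of their features. We denote it by $\*H$ for the points $x_i$, and by $\tH$ for the points $\*Cx_i$.

\begin{definition}[Margin]
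Let $\*G$ be the Gram matrix of vectors $\phi_1,\dots,\phi_n$, and let $y\in\{-1,1\}^n$. Then
\[
\mar(\*G,y)=\max_{\|U\|\le1}\min_i\,y_i\langle U,\phi_i\rangle=\min_p\|y\circ p\|_{\*G},
\]
where $p$ ranges over probability vectors and $\circ$ is the entrywise product.
\end{definition}
The two expressions agree by the minimax theorem. The perceptron starts at $U=0$ and adds $y_i\phi_i$ to $U$ whenever it meets a point with $y_i\langle U,\phi_i\rangle\le0$. By Novikoff's theorem \cite{novikoff}, it makes at most $\max_i\*G_{ii}/\mar(\*G,y)^2$ updates.

The first guarantee stated in \cite{ailon} concerns the layer $\*B\*C$. With $\lambda_0=\lambda_{\min}(\tH)$, width $\Omega(n^6/(\lambda_0^4\delta^2))$ and step size $\eta=O(\lambda_0/n^2)$, the squared loss decays at rate $1-\eta\lambda_0/2$ with probability $1-\delta$. The matrix $\*H$ does not appear in it. To bring $\*H$ in, one can use the JL lemma, which makes all entries of $\tH-\*H$ of order $\sqrt{\log n/\ell}$. This controls the \emph{squared} margin to that accuracy, and so asks for $\ell\gtrsim\gamma^{-4}\log n$. We first find the true requirement on $\ell$, and then turn to $k$.

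\section{Limits of Reducing Input Dimension}\label{sec:input}
We treat two settings together. In both, $\psi_1,\dots,\psi_n$ are measurable maps from $\R$ to a Euclidean unit ball, and $\*H_{ij}=\E_w[\psi_i(w\cdot x_i)\cdot\psi_j(w\cdot x_j)]$.
\begin{itemize}
\item[(a)] $\psi_i(\tau)=\one\{\tau\ge0\}x_i$, and $\*H,\tH$ are the NTK matrices above.
\item[(b)] The maps $\psi_i$ and the vectors $x_i$ are arbitrary, and $\tH_{ij}=\E_b[\psi_i(b\cdot\*Cx_i)\cdot\psi_j(b\cdot\*Cx_j)]$ with $b\sim\mathcal N(0,\*I_\ell)$.
\end{itemize}
Setting (b) is needed in Section~\ref{sec:width}. It also contains the Gaussian kernel, with $\psi_i=(\cos,\sin)$.

For $\alpha\in\R^n$ and a scalar function $h$ of $w$, put
\[
F_\alpha(w)=\sum_i\alpha_i\psi_i(w\cdot x_i),\qquad \Pi h=\E\big[h(w)(ww^T-\*I)\big].
\]
Thus $|F_\alpha|\le\|\alpha\|_1$ everywhere, and $\E|F_\alpha|^2=\|\alpha\|_{\*H}^2$. Define a symmetric matrix $\*L$ by
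\begin{equation}\label{eq:L}
\alpha^T\*L\alpha=\Big\langle\*D,\ \iota\,\E[F_\alpha F_\alpha^T]+\tfrac12\Pi|F_\alpha|^2\Big\rangle,
\end{equation}
where the term marked by $\iota$ is present in (a) and omitted in (b). The first lemma says that $\*L$ is the linear part of $\tH-\*H$.

\begin{lemma}\label{lem:second}
Let $\Delta_{ij}$ be the Frobenius norm of the compression of $\*D$ to the span of $x_i,x_j$. Then $|(\tH-\*H-\*L)_{ij}|\lesssim\Delta_{ij}^2$.
\end{lemma}
\begin{proof}
Given $\*C$, the vector $\*C^Tb$ has law $\mathcal N(0,\*I+\*D)$. The functions $\psi_i(w\cdot x_i)$ and $\psi_j(w\cdot x_j)$ depend only on the projection of $w$ onto the span of $x_i,x_j$. Integrating out the other coordinates replaces $\*D$ by its compression in both $\tH_{ij}$ and $\*L_{ij}$. So assume $d\le2$, and write $\Delta=\|\*D\|_F$.

For a measurable $\chi$ with $|\chi|\le1$, let
\[
P(\*D)=\E_{w\sim\mathcal N(0,\*I+\*D)}\chi(w),\qquad P'(\*D)=\tfrac12\langle\*D,\Pi\chi\rangle.
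\]
Then $|P'(\*D)|\lesssim\Delta$. We claim that
\[
|P(\*D)-P(0)-P'(\*D)|\lesssim\Delta^2,\qquad |P(\*D)-P(0)|\lesssim\Delta .
\]
For $\Delta>1/2$ this follows from $|P|\le1$. For $\Delta\le1/2$, expand the Gaussian density in $\*D$. Its linear term is $\frac12(w^T\*Dw-\tr\*D)$ times the standard density. Its second derivatives are $O((1+|w|^4)e^{-|w|^2/3})$, which is integrable. Taylor's theorem gives the claim.

In (b), take $\chi(w)=\psi_i(w\cdot x_i)\cdot\psi_j(w\cdot x_j)$ and use the first estimate. In (a), take $\chi(w)=\one\{w\cdot x_i\ge0,\,w\cdot x_j\ge0\}$. Then $\tH_{ij}=x_i^T(\*I+\*D)x_j\,P(\*D)$, so
\[
(\tH-\*H-\*L)_{ij}=(x_i\cdot x_j)\big(P(\*D)-P(0)-P'(\*D)\big)+x_i^T\*Dx_j\big(P(\*D)-P(0)\big).
\]
Both terms are $O(\Delta^2)$.
\end{proof}

The main step is to show that $\*L$ is small in every direction in which $\*H$ is small. A single union bound would lose logarithmic factors, because rare large values of $|F_\alpha|$ can make $\|\Pi|F_\alpha|^2\|_F$ larger than $\E|F_\alpha|^2$. We avoid the loss by describing the larger values with smaller nets.

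\begin{lemma}\label{lem:first}
Let $s\ge2$ be an integer, $t\ge\max\{1,\log(2n)\}$ and $st\le\ell$. With probability at least $1-e^{-t}/s$, every $\alpha$ with $\|\alpha\|_1=1$ satisfies
\[
|\alpha^T\*L\alpha|\lesssim\sqrt{st/\ell}\,\big(\|\alpha\|_{\*H}^2+1/s\big).
\]
\end{lemma}
\begin{proof}
Integrating the Hanson--Wright tail gives $\|w^T\*Mw-\tr\*M\|_{L^{16}}\lesssim\|\*M\|_F$. By duality and H\"older's inequality,
\begin{equation}\label{eq:level}
\|\Pi h\|_F\lesssim\|h\|_{L^p},\qquad p=16/15 .
\end{equation}
Let $\mathcal G_s$ be the set of averages of $s$ vectors from $\{\pm e_1,\dots,\pm e_n\}$, with repetitions allowed. It has at most $e^{st}$ elements. We first prove the bound on $\mathcal G_s$.

\emph{Splitting by magnitude.} Let $J=\lceil\log_4s\rceil$. For $\tau\ge0$ put $\varphi_0(\tau)=\min\{\tau^2,1/s\}$ and
\[
\varphi_j(\tau)=\min\{\tau^2,4^j/s\}-\min\{\tau^2,4^{j-1}/s\},\qquad 1\le j\le J.
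\]
These functions sum to $\tau^2$ on $[0,1]$, and $0\le\varphi_j(\tau)\le\min\{\tau^2,4^j/s\}$. For $j\ge1$, the function $\varphi_j$ vanishes on $[0,2^{j-1}/\sqrt s]$ and is $2^{j+1}/\sqrt s$-Lipschitz.

Fix $\beta\in\mathcal G_s$. Put $\rho^2=\|\beta\|_{\*H}^2+1/s$ and $f_j=\varphi_j(|F_\beta|)$. Since $s\rho^2\ge1$,
\begin{equation}\label{eq:f}
\|f_j\|_{L^p}\le(\E f_j)^{15/16}(4^j/s)^{1/16}\le2^{j/8}\rho^2 .
\end{equation}

\emph{A smaller net for each level.} For $1\le j\le J$ let $s_j=\lceil2^{-j/2}s\rceil$. Draw $s_j$ independent uniform samples from the $s$ vectors whose average is $\beta$, and let $\beta'$ be their average. For each $w$, the difference $F_{\beta'}(w)-F_\beta(w)$ is an average of $s_j$ independent centered vectors of norm at most $2$. In the expansion of its fourth moment only paired indices contribute, so this moment is at most $48/s_j^2$. We can therefore fix $\beta^j\in\mathcal G_{s_j}$, not depending on $\*C$, such that
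\[
N_j=|F_{\beta^j}-F_\beta|\quad\text{satisfies}\quad \E N_j^4\le48\cdot2^j/s^2 .
\]
Let $g_j=\varphi_j(|F_{\beta^j}|)$. Both $f_j$ and $g_j$ vanish outside the event $\mathcal E_j=\{\max(|F_\beta|,N_j)>2^{j-2}/\sqrt s\}$. Markov's inequality gives
\[
\Prob(\mathcal E_j)\lesssim4^{-j}s\rho^2+8^{-j}\lesssim4^{-j}s\rho^2 .
\]
Since $1/p=1/4+11/16$, H\"older's inequality gives
\begin{equation}\label{eq:fg}
\|f_j-g_j\|_{L^p}\le\frac{2^{j+1}}{\sqrt s}\,\|N_j\|_{L^4}\,\Prob(\mathcal E_j)^{11/16}
\lesssim\frac{2^{5j/4}}{s}\,2^{-11j/8}(s\rho^2)^{11/16}\le2^{-j/8}\rho^2 .
\end{equation}
Put $\*M_0=\iota\,\E[F_\beta F_\beta^T]+\frac12\Pi f_0$. By \eqref{eq:L},
\[
\beta^T\*L\beta=\langle\*D,\*M_0\rangle+\frac12\sum_{j=1}^J\Big(\langle\*D,\Pi(f_j-g_j)\rangle+\langle\*D,\Pi g_j\rangle\Big).
\]
By \eqref{eq:level}, \eqref{eq:f} and \eqref{eq:fg},
\[
\|\*M_0\|_F\lesssim\rho^2,\qquad\|\Pi(f_j-g_j)\|_F\lesssim2^{-j/8}\rho^2,\qquad\|\Pi g_j\|_F\lesssim2^{j/8}\rho^2 .
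\]

\emph{The union bound.} As $\beta$ varies, these matrices form $2J+1\le2s$ deterministic families. The families of $\*M_0$ and of $\Pi(f_j-g_j)$ have at most $e^{st}$ members each. The matrix $\Pi g_j$ is determined by $\beta^j$, so its family has at most $e^{s_jt}$ members. For a family with size bound $e^a$, apply \eqref{eq:hw} to each member with parameter $a+t+\log(4s^2)$. The total failure probability is at most $e^{-t}/s$.

For $j\le J$ we have $2^{-j/2}s\ge s^{3/4}/\sqrt2\ge1$. The parameter is therefore $O(st)$ for the first two kinds of family and $O(2^{-j/2}st)$ for the third. As $st\le\ell$, the square root term in \eqref{eq:hw} dominates up to a constant. Hence, for all $\beta\in\mathcal G_s$,
\[
|\beta^T\*L\beta|\lesssim\rho^2\sqrt{st/\ell}\,\Big(1+\sum_{j\ge1}\big(2^{-j/8}+2^{j/8}2^{-j/4}\big)\Big).
\]
The series converges. So $|\beta^T\*L\beta|\le\zeta(\|\beta\|_{\*H}^2+1/s)$ on $\mathcal G_s$, with $\zeta\lesssim\sqrt{st/\ell}$.

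\emph{General $\alpha$.} Since $e_i\in\mathcal G_s$ and $\*H_{ii}\le1$, we have $|\*L_{ii}|\le2\zeta$. Given $\|\alpha\|_1=1$, let $\beta$ be the average of $s$ independent vectors, each equal to $\operatorname{sign}(\alpha_i)e_i$ with probability $|\alpha_i|$. Then
\[
\E_\beta\,\beta^T\*L\beta=\Big(1-\frac1s\Big)\alpha^T\*L\alpha+\frac1s\sum_i|\alpha_i|\*L_{ii},
\qquad\E_\beta\|\beta\|_{\*H}^2\le\|\alpha\|_{\*H}^2+\frac1s .
\]
It follows that $\frac12|\alpha^T\*L\alpha|\le\zeta(\|\alpha\|_{\*H}^2+4/s)$.
\end{proof}

\begin{theorem}\label{thm:jl}
Let $\varepsilon,\delta\in(0,1/2)$ and $\ell\ge c_1\varepsilon^{-2}\log(n/\delta)$. In either setting (a) or (b), with probability at least $1-\delta$,
\[
\big|\,\|\alpha\|_{\tH}-\|\alpha\|_{\*H}\big|\le\varepsilon\|\alpha\|_1\qquad\text{for all }\alpha\in\R^n .
\]
In particular, $|\mar(\tH,y)-\mar(\*H,y)|\le\varepsilon$ for all $y\in\{-1,1\}^n$.
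\end{theorem}
\begin{proof}
Let $t=\log(9n^2/\delta)$ and $\omega=\sqrt{t/\ell}$. For large $c_1$ we have $\omega\le1/2$. Apply Lemma~\ref{lem:first} to every power of two $s$ with $2\le s\le\omega^{-2}$. Also apply \eqref{eq:hw} to the entries, at most $4n^2$ in all, of the compressions in Lemma~\ref{lem:second}, written in orthonormal bases. All these bounds hold with probability at least $1-\delta$, and then $\Delta_{ij}\lesssim\omega$ for all $i,j$.

Let $\|\alpha\|_1=1$, $a=\|\alpha\|_{\*H}\le1$ and $\tilde a=\|\alpha\|_{\tH}$. Take the largest power of two $s\le\min\{\omega^{-2},2a^{-2}\}$. Then $s\ge2$, and $1/s$ is within a constant factor of $(a+\omega)^2$. The two lemmas give
\[
|\tilde a^2-a^2|\lesssim\omega\sqrt s\,(a^2+1/s)+\omega^2\lesssim\omega(a+\omega).
\]
If $a\ge\omega$, then $|\tilde a-a|\le|\tilde a^2-a^2|/a\lesssim\omega$. Otherwise $|\tilde a-a|\le|\tilde a^2-a^2|^{1/2}\lesssim\omega$. For large $c_1$ this is at most $\varepsilon$. The statement on margins follows by taking $\alpha=y\circ p$.
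\end{proof}

The theorem also applies to real labels, through the following dual form.

\begin{corollary}
On the event of Theorem~\ref{thm:jl} in setting (a), for every $U$ with $\|U\|\le1$ there is $\widetilde U$ with $\|\widetilde U\|\le1$ and
\[
\max_i\big|\langle\widetilde U,\Phi(\*Cx_i)\rangle-\langle U,\Phi(x_i)\rangle\big|\le\varepsilon .
\]
Conversely, for every such $\widetilde U$ there is such a $U$.
\end{corollary}
\begin{proof}
The two sets of prediction vectors are compact and convex, with support functions $\|\cdot\|_{\*H}$ and $\|\cdot\|_{\tH}$. The cube $[-\varepsilon,\varepsilon]^n$ has support function $\varepsilon\|\cdot\|_1$. So each set lies in the sum of the other set and the cube.
\end{proof}

We now show that no embedding does better. An embedding that knows the labels can simply send $x_i$ to $y_i\in\R$. We therefore let it know the points and a list of labelings, but not which labeling will be used. The margin scales linearly with the points, so we normalize the images to lie in the unit ball.

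\begin{theorem}\label{thm:lower}
Let $n\ge n_0$, $\gamma\le1/7$ and $\Lambda\ge2$, with $\gamma/\Lambda\ge n^{-0.49}$. There are $n$ unit vectors in $\R^n$ and a list of labelings, each of NTK margin at least $\gamma$, with the following property. If
\[
\ell\le c_2\,\frac{\log n}{\gamma^2\log\Lambda}
\]
and $z_1,\dots,z_n$ are any points in the unit ball of $\R^\ell$, then more than half of the labelings have NTK margin less than $\gamma/\Lambda$ on $z_1,\dots,z_n$.
\end{theorem}
\begin{proof}
\emph{The instances.} Let $s=\lfloor1/(40\gamma^2)\rfloor$, $q=\lfloor n^{0.01}\rfloor$ and $N=sq$. Then $s\ge1/(80\gamma^2)$ and $N\le n^{0.99}$. Split $[N]$ into $s$ blocks of size $q$. For each $i\le n$, let $S_i$ contain one uniformly random element of each block, all choices being independent. With orthonormal $e_0,\dots,e_N\in\R^n$, put
\[
x_i=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt s}\sum_{j\in S_i}e_j\Big).
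\]
For $j\in[N]$, let $y^j_i=1$ if $j\in S_i$ and $y^j_i=-1$ otherwise. The vector $a_j=e_j-e_0/(2\sqrt s)$ satisfies $|a_j|\le\sqrt5/2$ and $y^j_i\,a_j\cdot x_i=1/(2\sqrt{2s})$. The constant function $U=a_j/|a_j|$ has $\langle U,\Phi(x)\rangle=a_j\cdot x/(2|a_j|)$. Hence $y^j$ has margin at least $1/\sqrt{40s}\ge\gamma$.

Let $\gamma'=\gamma/\Lambda$, and suppose that no instance has the stated property. We may take $\ell$ to be the largest dimension allowed. For every instance fix points $z_i$, a set $T\subseteq[N]$ with $|T|\ge N/2$, and separators $U_j$ of norm at most $1$, such that $y_i^j\langle U_j,\Phi(z_i)\rangle\ge\gamma'$ for all $i$ and all $j\in T$. We will describe these labelings with too few bits.

\emph{Rounding the points.} Let $z,z'$ lie in the unit ball, at angle $\theta$, with $|z-z'|\le1$. By \eqref{eq:ntk},
\[
\|\Phi(z)-\Phi(z')\|^2=\tfrac12|z-z'|^2+\tfrac1\pi|z||z'|\,\theta\cos\theta\le|z-z'|,
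\]
because $\theta\cos\theta\le\sin\theta$ and $|z'|\sin\theta\le|z-z'|$. Let $r=a/\Lambda^2$, where $a<1$ is a small absolute constant. Fix an $r$-net of the unit ball, contained in the ball, of size at most $(3/r)^\ell$. Let $z_i'$ be the net point nearest to $z_i$. Then
\[
\Phi(z_i)=\Phi(z'_i)+\sqrt r\,R_i,\qquad\|R_i\|\le1 .
\]

\emph{Sign sketches.} Extend each $U_j$ to a unit vector with one new coordinate. Extend each $R_i$, and the feature of each net point, to a unit vector with a second new coordinate. Inner products between the two groups do not change. Only finitely many vectors occur over all instances. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in their span, independent of the instance.

The sketch of a vector is the sequence of signs of its inner products with $g_1,g_2,\dots$. Two unit vectors at angle $\theta$ disagree in each position with probability $\theta/\pi$. By Hoeffding's inequality, the first
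\[
b(\tau)=\lceil15\tau^{-2}\log n\rceil
\]
signs of two sketches determine the inner product to within $\tau$, except with probability $2n^{-3}$.

\emph{The message.} It consists of the set $T$, the net points $z_i'$, the first $b(\gamma'/3)$ signs of each $U_j$, and the first $b(\gamma'/(3\sqrt r))$ signs of each $R_i$. If $\mathcal M$ is the set of possible messages, then
\begin{equation}\label{eq:bits}
\log|\mathcal M|\lesssim n\ell\log(3/r)+sn^{0.99}\log n+n+a\,ns\log n .
\end{equation}
Here we used $N/\gamma'^2\le sn^{0.99}$ and $r/\gamma'^2=a/\gamma^2\le80as$.

A decoder who knows $g_1,g_2,\dots$ can compute the sketch of $\Phi(z_i')$. It estimates each of $\langle U_j,\Phi(z_i')\rangle$ and $\sqrt r\langle U_j,R_i\rangle$ to within $\gamma'/3$, and takes the sign of the sum. Except with probability $4/n$, it recovers $y_i^j$ for all $i$ and all $j\in T$. It outputs the pairs $(i,j)$ for which the sign is positive.

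\emph{Counting.} For a fixed $T$ with $|T|\ge N/2$, the number of pairs with $j\in T\cap S_i$ is a sum of $ns$ independent indicators, with mean at least $ns/2$. By Hoeffding's inequality, it is at least $ns/3$ for all such $T$, except with probability $2^Ne^{-ns/18}=o(1)$. So with probability at least $1/2$, some message decodes to at least $ns/3$ pairs $(i,j)$, all with $j\in S_i$.

On the other hand, fix $g_1,g_2,\dots$ and a message that decodes to at least $ns/3$ pairs. The probability that all of them satisfy $j\in S_i$ is at most $q^{-ns/3}$. Therefore $|\mathcal M|\ge q^{ns/3}/2$, and $\log|\mathcal M|\gtrsim ns\log n$. For small $a$ and large $n_0$, the last three terms of \eqref{eq:bits} account for less than half of this. Hence $\ell\log(3\Lambda^2/a)\gtrsim\gamma^{-2}\log n$, which is a contradiction for small $c_2$.
\end{proof}

Thus $\Theta(\gamma^{-2}\log n)$ is the optimal input dimension for keeping any fixed fraction of the margin. The lower bound covers randomized embeddings, since by averaging some labeling fails with probability above $1/2$. When $\gamma\ge2n^{-0.49}$ we may take $\Lambda=\gamma n^{0.49}$. Then every embedding with $\ell\le c_2\gamma^{-2}$ leaves most of the labelings with margin below $n^{-0.49}$.

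\section{Limits of Reducing Effective Network Width}\label{sec:width}
We now consider the finite network \eqref{eq:net}. Its gradient with respect to $\*B$ is
\[
\Psi(x)=\frac1{\sqrt m}\sum_{r\le m}v_r\,\one\{\*A_r\*B\*Cx\ge0\}\,\*A_r^T(\*Cx)^T\in\R^{k\times\ell}.
\]
Let $\hH$ be the Gram matrix of $\Psi(x_1),\dots,\Psi(x_n)$. This is the matrix called $\*H(0)$ in \cite[Section 5]{ailon}. With $z_i=\*Cx_i$, define
\[
\*G_{ij}=(z_i\cdot z_j)\,\Prob_{a\sim\mathcal N(0,\*I_k)}(a\cdot\*Bz_i\ge0,\ a\cdot\*Bz_j\ge0).
\]
The matrix $\*A$ both sets the activation patterns and compresses them, so it cannot be treated as an independent JL map. The next lemma uses the signs $v$ instead.

\begin{lemma}\label{lem:finite}
Fix $\*B$ and $\*C$ with $|z_j|\le1.1$ for all $j$. Fix $i$ and $\alpha$, with $\|\alpha\|_1=1$ and $\|\alpha\|_{\*G}\le\mu\le1$. Let $m\ge k$ and $1\le t\le\mu^2k$. With probability at least $1-7e^{-t}$ over $\*A$ and $v$,
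\[
|(\hH\alpha)_i-(\*G\alpha)_i|\lesssim\mu\sqrt{t/k}.
\]
\end{lemma}
\begin{proof}
Put $\chi_r=\one\{\*A_r\*Bz_i\ge0\}$ and $h_r=z_i\cdot\sum_j\alpha_j\one\{\*A_r\*Bz_j\ge0\}z_j$. Then $|h_r|\le2$, $\E h_r^2\le2\mu^2$ and $\E[\chi_rh_r]=(\*G\alpha)_i$. Also
\[
(\hH\alpha)_i=v^T\*Mv,\qquad\*M=\tfrac1m\diag(\chi)\,\*A\*A^T\diag(h),\qquad\tr\*M=\tfrac1m\sum_r|\*A_r|^2\chi_rh_r .
\]
The pair $(\chi_r,h_r)$ depends only on the direction of $\*A_r$, so it is independent of $|\*A_r|$. We have $\E|\*A_r|^2=1$ and $\E|\*A_r|^{2q}\le2^qq!$. Two applications of Bernstein's inequality, with $\nu\lesssim\mu$ and $b\lesssim1$, give
\[
|\tr\*M-(\*G\alpha)_i|\lesssim\mu\sqrt{t/m},\qquad\tfrac1m\sum_r|\*A_r|^2h_r^2\lesssim\mu^2 .
\]
Here we used $t/m\le\mu^2$. Except with probability $e^{-t}$, the standard bound for Gaussian matrices gives $\|\*A\|\le(\sqrt m+\sqrt k+\sqrt{2t})/\sqrt k\lesssim\sqrt{m/k}$. Consequently
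\[
\|\*M\|_F\le\frac{\|\*A\|}m\Big(\sum_r|\*A_r|^2h_r^2\Big)^{1/2}\lesssim\frac\mu{\sqrt k},\qquad\|\*M\|\lesssim\frac1k .
\]
Hanson--Wright, applied to $v$, gives $|v^T\*Mv-\tr\*M|\lesssim\mu\sqrt{t/k}+t/k\lesssim\mu\sqrt{t/k}$.
\end{proof}

\begin{theorem}\label{thm:abc}
Fix a labeling $y$ with $\mar(\*H,y)\ge\gamma>0$, and let $\delta\in(0,1/2)$. Suppose that $m\ge k$ and $k,\ell\ge c_3\gamma^{-2}\log(n/\delta)$. With probability at least $1-\delta$ over the initialization, $\max_i\hH_{ii}\le1$ and $\mar(\hH,y)\ge\gamma/2$.
\end{theorem}
\begin{proof}
Note that $\gamma\le1/\sqrt2$. Apply Theorem~\ref{thm:jl} in setting (a), with $\varepsilon=\gamma/10$ and failure probability $\delta/3$. It gives $\mar(\tH,y)\ge0.9\gamma$. With $\alpha=e_i$ it also gives $|z_i|\le1.1$.

Condition on $\*C$. Apply the theorem in setting (b) to the points $z_i$, the maps $\psi_i(\tau)=\one\{\tau\ge0\}z_i/2$ and the projection $\*B/\sqrt k$. The two kernel matrices are now $\tH/4$ and $\*G/4$. With $\varepsilon=\gamma/20$ and failure probability $\delta/3$, we get $\mu:=\mar(\*G,y)\ge0.8\gamma$. Almost surely $\*G_{ii}=|z_i|^2/2\le0.61$, so $\mu\le1$.

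Condition also on $\*B$. Let $p$ minimize $\|y\circ p\|_{\*G}$, and put $\alpha=y\circ p$. First order optimality gives $y_i(\*G\alpha)_i\ge\mu^2$ for all $i$. Take $t=\log(42n/\delta)$. For each $i$, apply Lemma~\ref{lem:finite} to $\alpha$, and also to $e_i$ with $1$ in place of $\mu$. For large $c_3$, except with probability $\delta/3$,
\[
|(\hH\alpha)_i-(\*G\alpha)_i|\le\mu^2/10\quad\text{and}\quad\hH_{ii}\le1\qquad\text{for all }i.
\]
The matrix $U=\sum_j\alpha_j\Psi(x_j)$ then satisfies $y_i\langle U,\Psi(x_i)\rangle\ge0.9\mu^2$ and $\|U\|_F^2=\alpha^T\hH\alpha\le1.1\mu^2$. Hence $\mar(\hH,y)\ge0.9\mu/\sqrt{1.1}\ge\gamma/2$.
\end{proof}

For the converse we use labels that record whether the input lies in a circular cone. The NTK finds this task easy. A low rank layer has to estimate the length of a high dimensional vector from a few linear measurements.

\begin{lemma}\label{lem:cone}
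For $\gamma\le1/240$ and $d\ge2$ there is a distribution of labeled unit vectors $(x,y)$ in $\R^d$ with the following properties, where $\kappa=160\gamma$.
\begin{enumerate}
\item Some $U$ with $\sup_w|U(w)|\le1$ satisfies $y\langle U,\Phi(x)\rangle\ge\gamma$ almost surely.
\item Let $f(x)=g(\*Px)$, where $g$ is measurable and positively homogeneous and $\*P$ has rank at most $r$. If $d\ge c_4(r+\gamma^{-2})$, then $\Prob(yf(x)\le0)\ge\frac18e^{-2\kappa^2r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a unit vector $e_0$. Let $y$ be a uniform sign. Independently, let $\xi\sim\mathcal N(0,\*I/(d-1))$ in $e_0^\perp$, conditioned on $|\log|\xi||\le\kappa/2$. Let $x$ be the unit vector in the direction of $e_0+e^{-\kappa y}\xi$.

The angle $\theta$ between $x$ and $e_0$ satisfies $\tan\theta=e^{-\lambda}$, where $\kappa/2\le y\lambda\le3\kappa/2\le1$. Take $U(w)=(\one\{w\cdot e_0\ge0\}-\frac34)e_0$. By \eqref{eq:ntk},
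\[
\langle U,\Phi(x)\rangle=\frac{\cos\theta}{2\pi}\Big(\frac\pi4-\theta\Big),\qquad\frac\pi4-\theta=\int_0^\lambda\frac{d\tau}{2\cosh\tau}.
\]
As $|\lambda|\le1$, the integrand is at least $1/4$ and $\cos\theta\ge1/3$. So $y\langle U,\Phi(x)\rangle\ge\kappa/(48\pi)\ge\gamma$.

For the second property, first drop the conditioning. By homogeneity, $f(x)$ has the sign of $g(\*Pe_0+e^{-\kappa y}\*P\xi)$. This is a function of the projection of $e^{-\kappa y}\xi$ onto a fixed $r$-dimensional subspace of $e_0^\perp$. Given $y$, this projection times $\sqrt{d-1}$ has law $\mathcal N(0,e^{-2\kappa y}\*I_r)$. Call its density $p_y$. By the Cauchy--Schwarz inequality and a Gaussian integral, the error probability is at least
\[
\frac12\int\min\{p_1,p_{-1}\}\ge\frac14\Big(\int\sqrt{p_1p_{-1}}\Big)^2=\frac14(\cosh2\kappa)^{-r}\ge\frac14e^{-2\kappa^2r}.
\]
The conditioning removes an event of probability at most $2e^{-\Omega(\kappa^2d)}$. For large $c_4$ this is at most $\frac18e^{-2\kappa^2r}$.
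\end{proof}

The second property applies to every bias free ReLU network whose first layer has rank at most $r$, whatever its width, depth or training method. Taking $r=O(\log n)$ and $\gamma$ of order $1/\sqrt{\log n}$ gives the example in the introduction. The lemma also applies to tangent predictors, which gives the matching lower bound.

\begin{theorem}\label{thm:rank}
Let $n\ge n_0$, $n^{-0.49}\le\gamma\le1/240$, $d=n$ and $\min\{k,\ell\}\le c_5\gamma^{-2}\log n$. Fix any width $m$ and any $\*A,\*B,\*C,v$. Draw $n$ independent labeled points from the distribution of Lemma~\ref{lem:cone}. Then $\mar(\*H,y)\ge\gamma$, while with probability at least $1-e^{-\sqrt n}$,
\[
\mar(\hH,y)\le n^{-0.499}\max_i\hH_{ii}^{1/2}.
\]
\end{theorem}
\begin{proof}
The first assertion is the first property in Lemma~\ref{lem:cone}. For any $U\in\R^{k\times\ell}$,
\[
\langle U,\Psi(x)\rangle=\frac1{\sqrt m}\sum_{j\le m}v_j\one\{\*A_j\*B\*Cx\ge0\}\,\*A_jU\*Cx
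\]
is a positively homogeneous function of $(\*B\*Cx,U\*Cx)$. This linear map of $x$ has rank at most $r=\min\{2k,\ell\}\le2c_5\gamma^{-2}\log n$. For large $n_0$ we have $d\ge c_4(r+\gamma^{-2})$. For small $c_5$, Lemma~\ref{lem:cone} shows that every $U$ errs on a fresh point with probability at least $\varrho=n^{-0.001}/8$.

Run the perceptron on the features $\Psi(x_i)$ for one pass. Its current $U$ depends only on earlier points, so each point causes an update with conditional probability at least $\varrho$. The number of updates therefore stochastically dominates a binomial variable with parameters $n$ and $\varrho$. By the Chernoff bound it is at least $\varrho n/2\ge n^{0.998}$, except with probability $e^{-\varrho n/8}\le e^{-\sqrt n}$. Novikoff's theorem now gives the bound on the margin.
\end{proof}

The distribution does not depend on the weights. So for any data independent random initialization, averaging gives one fixed data set on which the bound holds with probability at least $1-e^{-\sqrt n}$.

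\paragraph{Running Time:} Take $m=k=\ell=\Theta(\gamma^{-2}\log n)$. The network has $\Theta(\gamma^{-4}\log^2n)$ trainable parameters, and one evaluation takes $O(d\ell+\ell^2)$ time. By Theorem~\ref{thm:abc}, the perceptron on its tangent features separates the data after at most $4/\gamma^2$ updates. These updates can be run on the centered network itself by the scaling used in lazy training \cite{chizat,munteanu}. Indeed, almost surely no preactivation vanishes on the data. So for large $\tau$ we have $u(x_i;\tau\*B+U)-u(x_i;\tau\*B)=\langle U,\Psi(x_i)\rangle$ for all $i$ and all $U$ in a given bounded set. By Theorem~\ref{thm:rank}, neither side of $\*B$ can be shortened by more than a constant factor. In particular, $k$ must be as large in order as a width $m$ that already suffices.

\section{Conclusion}
We determined how far the factorization $\*A\*B\*C$ can compress a first layer while keeping the NTK margin. In the stated range, each inner dimension has threshold $\Theta(\gamma^{-2}\log n)$. In the worst case, a frozen Gaussian projection of the inputs is as good as any embedding that does not see the labels. These results concern the limiting kernel and the tangent kernel at initialization. They do not contradict the training loss bounds stated in \cite{ailon}, since a network can still memorize labels whose margin it has lost. The proof of Theorem~\ref{thm:jl} uses $\*C$ only through \eqref{eq:hw}, and we leave open whether a fast JL transform attains the same dimension.

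\end{document}
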